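# Two Colluders Are Enough: The Limits of Incentives in Collaborative Learning among Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms that learn together may profit from corrupting each other's models. Payments can deter any single firm, which suggests that rational clients are far less harmful than Byzantine ones. Byzantine clients, however, collude. We determine what incentives can achieve when rational clients collude too.

First, under Dirichlet or Gaussian priors, a mean estimation protocol that no *pair* of clients can profitably manipulate has error bounded away from zero as the number of clients $N$ grows. This holds for any number of rounds and arbitrarily large payments, even if the server knows the prior. For hostile clients and Dirichlet priors, an analogous statement holds for every learning task. Second, if the clients' data have variance $v$, a cartel of $\alpha N$ clients can gain $(1-o(1))\alpha^2v$ per member against any accurate protocol, for $1/N\ll\alpha\ll1$, and the constant is sharp. Third, the least cost in error and payments that an unsubsidized protocol can guarantee to honest clients is $\Theta(v/N+\alpha^3v)$. The same rate holds for strongly convex optimization against adaptive cartels. Rationality thus lowers the Byzantine floor from $\alpha v$ to $\alpha^3v$, and no further.

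## 1 Introduction

Federated learning (FL) is most useful to parties that hold similar data, and such parties are often competitors. Dorner et al. (2023) model this with a game in which each player wants its own error to be small and its rivals' errors to be large. They show that sabotage makes plain averaging useless, and that penalties for disagreement restore honesty and the cooperative learning rate. They contrast this with Byzantine-robust learning, where a fraction $\alpha$ of faulty clients causes an error that does not vanish as the federation grows.

The two models differ in more than motive. A Nash equilibrium protects against one player at a time, whereas the Byzantine lower bounds use $\alpha N$ players acting together. Dorner et al. leave collusion open and expect their mechanism to withstand small coalitions. The value of rationality against an adversary with Byzantine powers of coordination therefore remains unknown.

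**Contributions.** We allow a *cartel* of up to $k=\alpha N$ players to pool its data and deviate arbitrarily, and we allow the designer any protocol.

1. **Pairs cannot be deterred.** For every loss function and every Dirichlet process prior, a protocol that withstands pairs of hostile players is no better than learning alone (Theorem 4.1). For mean estimation, impossibility holds however much players value their own accuracy (Theorems 4.2 and 5.2).
2. **The gain from collusion is $(1+o(1))\alpha^2v$** under the best accurate protocol (Corollary 5.6).
3. **The minimax cost to honest players is $\Theta(v/N+\alpha^3v)$**, both for mean estimation and for strongly convex optimization (Corollary 5.6 and Theorem 6.1).

The lower bounds are the main contribution. They rest on a lottery over cartels and attacks under which the protocol's inputs, *together with the identity of a random cartel member*, have exactly their honest distribution. All payments then cancel, whatever their size. The upper bounds show that the penalty of Dorner et al., with a larger constant, is optimal among all protocols.

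## 2 Related work

**Game theory and collaborative learning.** Chakarov et al. (2024) and Chen and Wang (2026) extend payment schemes for honest gradients to heterogeneous and decentralized training. Chen et al. (2023) and Clinton et al. (2025) allow arbitrary misreporting of data. These guarantees concern unilateral deviations. Our notion of collusion follows Abraham et al. (2006). The idea of lying to a protocol and privately undoing the lie is due to Shoham and Tennenholtz (2005). Gafni and Tennenholtz (2022) apply it to particular learning algorithms, with several identities but without payments.

**Robustness in federated learning.** Byzantine clients cause an irreducible error (Yin et al., 2018; Alistarh et al., 2018). When the variance across clients is $v$, this error has order $\alpha v$ (Karimireddy et al., 2022). As in that literature, our upper bounds assume that players outside the cartel follow the protocol.

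**Peer prediction mechanisms.** The closest results concern collusion in peer prediction (Miller et al., 2005). Chun and Shachter (2011) show that forecasters profit by jointly reporting an averaged forecast. Han et al. (2025) find the largest coalition tolerated by the classical mechanism when signals are not shared, and note that sharing breaks that mechanism at constant size. Jurca and Faltings (2009, Section 4.5) construct payments under which a coalition of a given size truthfully reports the count of its pooled binary signals. Our obstruction is a conflict between *different* coalition sizes, and it applies to all mechanisms.

The principle that payments cannot deter undetectable deviations is classical; see Rahman (2012). Our attacks borrow the copying step of Moran (1958) and the block-deletion property of Ewens partitions (Kingman, 1978).

## 3 Competitive federated learning with cartels

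### 3.1 General framework

**Formal setup.** A distribution $\mathcal D$ is drawn from a prior. Given $\mathcal D$, the $N\ge2$ players receive i.i.d. data $x=(x_1,\dots,x_N)$. A *protocol* consists of an arbitrary interaction with a server and a prescribed strategy for each player. Following these strategies is called *honest play*. Player $i$ ends with a model $\theta^i$ and pays $p^i\in\mathbb R$.

The server may know the prior, but it has no data of its own. Thus, if the prescribed strategies are run on inputs $y$, the law of the models and payments depends only on $y$. Any strategy profile of any mechanism is a protocol in this sense. We consider only strategies with finite expected losses and integrable payments.

**Players' rewards.** Let $L_i$ be the expected loss of player $i$'s model. Following Dorner et al., the expected reward of player $i$ is
$$R_i=\frac1{N-1}\sum_{j\ne i}L_j-\lambda L_i-\mathbb E p^i,\qquad \lambda\ge0 .$$
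The *error* $\mathcal E$ of a protocol is $\frac1N\sum_iL_i$ under honest play. We write $r_b$ for the Bayes risk of learning from $b$ samples.

**Cartels.** A cartel $S$ shares all its information and chooses its messages and final models jointly, while the outsiders play honestly. Its reward is $R_S=\frac1{|S|}\sum_{i\in S}R_i$. If $R_S$ increases, transfers within the cartel can make every member better off.

**Definition 1.** The *collusion gain* $\varepsilon_k$ is the supremum, over cartels with $|S|\le k$ and their strategies, of the increase in $R_S$ over honest play. A protocol is *$k$-resilient* if $\varepsilon_k=0$.

Throughout, $\alpha=k/N$.

### 3.2 Specific instantiations: general tasks and mean estimation

**General tasks.** Each player holds $n$ samples from $\mathcal D$ on a standard Borel space. A model has loss $f_{\mathcal D}(\theta)=\int\ell(\theta,z)\,d\mathcal D(z)$, for an arbitrary measurable $\ell\ge0$.

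We use the Dirichlet process prior $\mathrm{DP}(A,H)$, with concentration $A>0$ and base distribution $H$. On finite spaces, these are the Beta and Dirichlet priors. Given samples $(z_a)_{a\in B}$, both the posterior mean of $\mathcal D$ and the law of a further sample equal
$$D_B=\frac{AH+\sum_{a\in B}\delta_{z_a}}{A+|B|}\tag{1}$$
(Ferguson, 1973; Blackwell and MacQueen, 1973).

**Mean estimation.** Each player holds one square-integrable vector $x_i\in\mathbb R^d$, such as its local mean. The loss is $\|\theta-\mu\|^2$, where $\mu$ is the mean of $\mathcal D$. Let $v=\mathbb E\|x_i-\mu\|^2>0$, which corresponds to $\sigma^2/n+\sigma_\star^2$ in Dorner et al. We call the following two priors *conjugate*:

- $\mathcal D\sim\mathrm{DP}(A,H)$, where $H$ has mean zero and second moment $v(A+1)/A$.
- $\mathcal D=\mathcal N(\mu,\frac vd I_d)$, where $\mu\sim\mathcal N(0,\frac v{Ad}I_d)$.

For both priors,
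$$\hat\mu(x):=\mathbb E[\mu\mid x]=\frac{\sum_ix_i}{N+A},\qquad r_b=\frac v{A+b}.\tag{2}$$
In particular, $\mathbb E\|\hat\mu(x)\|^2\le v/A$ and $\mathbb E\|x_i-\hat\mu(x)\|^2\le v$.

## 4 Two colluders prevent learning

### 4.1 General learning tasks

We start with players who care more about their rivals' losses than about their own. This includes the reward used in the experiments of Dorner et al.

**Theorem 4.1.** *Let $\mathcal D\sim\mathrm{DP}(A,H)$, $M=nN$ and $\gamma_b=\frac{A+b}{(M-b)(A+M-1)}$. For every loss and every protocol:*

*(a) If $\lambda=0$, then $\varepsilon_2\ge\gamma_n(r_n-\mathcal E)$.*

*(b) If $\lambda<1$ and the protocol gives all players the same model, then $\varepsilon_2\ge(1-\lambda)\gamma_0(r_0-\mathcal E)$.*

A 2-resilient protocol is therefore no better than learning alone in case (a), and no better than using no data in case (b). Neither convexity nor smoothness is needed.

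The reason is visible in (1). A real sample is distributed as a mixture of a fabricated sample and a copy of another sample. Payments that make fabrication costly must therefore make copying profitable. Both actions discard a real sample, which harms the other players. The proof is in Appendix A.

### 4.2 Gaussian mean estimation

In mean estimation, a cartel can undo the effect of its lies on its own models, so $\lambda$ no longer matters. Exact copies are not needed either.

**Theorem 4.2.** *Consider the Gaussian prior and any $\lambda\ge0$. Every 2-resilient protocol with $\mathbb E[\|\theta^i\|^4+(p^i)^2]<\infty$ for all $i$ under honest play satisfies*
$$\mathcal E\ge\Big(\frac{N-1}{N+A}\Big)^2\frac v{A+4}.$$

By (2), an arbitrarily large federation is worth at most four players' data. Here a pair slightly increases the correlation between its two reports, or a single player slightly decreases its correlation with everybody else. In the right mixture, these changes cancel in every payment to first order. The proof is in Appendix A.

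**Remark 4.3.** Both collusion and the absence of ground truth are needed. Take a conjugate prior, and let the server return $\hat\mu(y)$ on reports $y$.

- Charging player $i$ the amount $\|y_i/(A+1)-y_j\|^2$, for some $j\ne i$, is 1-resilient. A lie $\delta$ costs $\mathbb E\|\delta\|^2/(A+1)^2$ and does damage $\mathbb E\|\delta\|^2/(A+N)^2$.
- If the server has one secret sample $x_0\sim\mathcal D$ and $\lambda\ge1$, charging everyone $\|\hat\mu(y)-x_0\|^2$ once the models are final is $N$-resilient. Each cartel member then pays at least the damage done.

## 5 The price of collusion in mean estimation

Since collusion cannot be prevented, we ask how much a cartel must be allowed to gain, and how much the outsiders must lose.

### 5.1 Lower bounds for all protocols

Fix $2\le k\le N$, and let $q_s=\prod_{j=1}^{s-1}\frac{N-j}{N-j+A}$. Draw a size $s$ with
$$\Pr(s)=q_s-q_{s+1}=\frac{Aq_s}{A+N-s}\quad(1\le s<k),\qquad\Pr(k)=q_k,\tag{3}$$
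and then a uniformly random cartel $S$ of that size. If $s=k$, all members use the data of one random member as their input. If $s<k$, they all use one common fresh draw from $H$. Call the resulting input profile $y$.

**Lemma 5.1.** *Let $\mathcal D\sim\mathrm{DP}(A,H)$, and let $I$ be a uniformly random member of $S$. Then $y$ has the same law as $x$, and $I$ is uniform on $[N]$ and independent of $y$.*

The average cartel member thus pays exactly what the average honest player pays. This gives the following bound.

**Theorem 5.2.** *Consider mean estimation with a $\mathrm{DP}(A,H)$ prior, any $\lambda\ge0$, and $2\le k\le N/4$. Every protocol satisfies*
$$\varepsilon_k\ge\frac{k(k-1)}{N^2}\,v\,\Big[1-(1+A)\big(3\alpha+13\sqrt{\mathcal E/v}\big)\Big].$$

Taking $k=2$ shows that 2-resilient protocols have error bounded away from zero as $N\to\infty$. This already applies to estimating the bias of a coin under the uniform prior. For bounded payments and large cartels, conjugacy can be dropped.

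**Proposition 5.3.** *Let $x_i\sim\mathrm{Bernoulli}(\mu)$, where $\mu$ has a prior density $\pi$ that is continuous and positive on some interval. Fix $\lambda\ge0$, and let $k/N\to\alpha_0\in(0,1)$. Every sequence of protocols with uniformly bounded estimates and payments and with $\mathcal E\to0$ satisfies $\liminf\varepsilon_k\ge c_\pi\alpha_0^2(1-\alpha_0)^3$, where $c_\pi>0$ depends only on $\pi$.*

A protocol is *unsubsidized* if $\sum_ip^i\ge0$ in every execution. In such a protocol, the cartel's gain comes at the outsiders' expense. Define the *cost* of player $i$ as $\lambda L_i+\mathbb Ep^i$.

**Definition 2.** A protocol *guarantees cost $V$* against cartels of size $k$ if the following two conditions hold:

- The players' average cost under honest play is at most $V$.
- For every $\delta>0$, each cartel with $|S|\le k$ has a $\delta$-optimal strategy under which the outsiders' average cost is at most $V$.

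Ties are thus broken in the designer's favor.

**Theorem 5.4.** *Let $\lambda\ge1$ and $2\le k\le N/12$, and consider a $\mathrm{DP}(A,H)$ prior with $A\le1$. If an unsubsidized protocol guarantees cost $V$, then*
$$V\ge\max\Big\{\frac{\lambda v}{N+1},\ \frac{\alpha^3v}{8\,(1+2\alpha A(1+\ln k))}\Big\}.$$

The results of this subsection are proved in Appendix B.

### 5.2 A matching mechanism

Let each player send a message $m^i$, which is meant to be $x_i$. The server publishes the messages, recommends their average $\bar m$, and charges the redistributed penalty of Dorner et al.:
$$p^i=C\|m^i-\bar m\|^2-\frac C{N-1}\sum_{j\ne i}\|m^j-\bar m\|^2.\tag{4}$$
These payments sum to zero and do not depend on the prior.

**Theorem 5.5.** *Let $\lambda\ge1$, $\alpha<1/2$ and $C>\alpha^2/(1-2\alpha)$. For every prior,*
$$\varepsilon_k\le Cv+\lambda(v/N-r_N).$$
*Each cartel with $|S|\le k$ has a best response, and in every best response all its members send $\mathbb E[\mu\mid x_S]$. The outsiders then have error at most $v/N$ and average expected payment at most $Cvk/(N-1)$.*

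A rational cartel hides its internal disagreement and collects part of the outsiders' penalties, but it does not damage their estimates. The proof is in Appendix C.

**Corollary 5.6.** *Let $\lambda\ge1$.*

*(a) Fix a Dirichlet process prior, and let $k\to\infty$ with $k=o(N)$. The least collusion gain attainable with $\mathcal E\to0$ is $(1+o(1))\alpha^2v$.*

*(b) For $2\le k\le N/12$, the least cost $V^*$ that unsubsidized protocols can guarantee for all priors with variance $v$ satisfies*
$$\max\Big\{\frac{\lambda v}{N+1},\frac{\alpha^3v}{10}\Big\}\le V^*\le\frac{\lambda v}N+3\alpha^3v.$$
*This holds whether or not the protocol may depend on the prior.*

For (a), combine Theorems 5.2 and 5.5, using $C=\alpha^2/(1-3\alpha)$ and $v/N-r_N\le Av/N^2$. For (b), take $A=1/(1+\ln k)$ in Theorem 5.4 and $C=2\alpha^2$ in Theorem 5.5.

## 6 Beyond mean estimation: gradient descent

Now let each player hold a 1-strongly convex, $\kappa$-smooth function $f_i$ on $\mathbb R^d$, such as its empirical risk. The functions are i.i.d. given $\mathcal D$. The target $\theta^*$ solves $\mathbb E[\nabla f_i(\theta^*)\mid\mathcal D]=0$, the loss is $\|\theta-\theta^*\|^2$, and $v=\mathbb E\|\nabla f_i(\theta^*)\|^2$.

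In round $t\le T$, the server requests the gradients $\nabla f_i(\theta_t)$ and sets $\theta_{t+1}=\theta_t-\bar m_t/\kappa$. It charges $w_t$ times the penalty (4), where
$$C=32\alpha^2,\qquad w_t=\eta(1-\eta)^{T-t},\qquad \eta=\frac1{2\kappa}.$$
It finally recommends $\theta_{T+1}$. The cartel may send any square-integrable messages, adaptively, and even after seeing the outsiders' gradients. We say that it *pools* if all members always send the cartel's average gradient and accept $\theta_{T+1}$.

**Theorem 6.1.** *Let $\lambda\ge1$, $\alpha\le1/(8\kappa)$ and $(1-\eta)^T\mathbb E\|\theta_1-\theta^*\|^2\le v/N$. The reward of each cartel with $|S|\le k$ is bounded above. Under any strategy that is at least as good for the cartel as pooling,*
$$\mathbb E\|\theta_{T+1}-\theta^*\|^2=O\big(\lambda v/N+\kappa^2\alpha^4v\big),$$
*and the outsiders' average cost is $O(\lambda^2v/N+\lambda\kappa\alpha^3v)$. The implied constants are absolute.*

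Mean estimation is the case $f_i(\theta)=\frac12\|\theta-x_i\|^2$. For fixed $\lambda$ and $\kappa$, the cost is therefore optimal by Corollary 5.6. The additional difficulty here is that the cartel can steer the iterates toward points where the outsiders disagree, in order to collect their penalties. Appendix C shows that this causes only the $\alpha^4$ term.

## 7 Conclusion

Without ground truth, incentive guarantees for single players do not extend in general even to pairs. Modeling clients as rational is still valuable: it replaces the Byzantine floor $\alpha v$ by $\alpha^3v$, which the optimal mechanism collects as money rather than as error.

Our lower bounds for unrestricted payments use conjugate priors. This suffices for the minimax statements, but we do not characterize the priors under which resilience is possible. The optimal cost with several cartels acting at once also remains open.

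## References

- I. Abraham, D. Dolev, R. Gonen, J. Halpern. Distributed computing meets game theory. *PODC*, 2006.
- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.
- D. Blackwell, J. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1973.
- D. Chakarov, N. Tsoy, K. Minchev, N. Konstantinov. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980, 2024.
- Y. Chen, X. Zhu, K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.
- Z. Chen, Y. Wang. Gradient manipulation in distributed stochastic gradient descent with strategic agents. arXiv:2603.27962, 2026.
- S. Chun, R. Shachter. Strictly proper mechanisms with cooperating players. *UAI*, 2011.
- A. Clinton, T. Zeng, Y. Chen, X. Zhu, K. Kandasamy. A Cramér–von Mises approach to incentivizing truthful data sharing. *NeurIPS*, 2025.
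- F. Dorner, N. Konstantinov, G. Pashaliev, M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. *NeurIPS*, 2023.
- T. Ferguson. A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, 1973.
- Y. Gafni, M. Tennenholtz. Long-term data sharing under exclusivity attacks. arXiv:2201.09137, 2022.
- Q. Han, G. Schoenebeck, B. Tao, L. Xia. Strong equilibria in Bayesian games with bounded group size. arXiv:2502.00260, 2025.
- R. Jurca, B. Faltings. Mechanisms for making crowds truthful. *JAIR*, 2009.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- J. F. C. Kingman. Random partitions in population genetics. *Proc. R. Soc. A*, 1978.
- N. Miller, P. Resnick, R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. *Management Science*, 2005.
- P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.*, 1958.
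- J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
- D. Rahman. But who will monitor the monitor? *Amer. Econ. Rev.*, 2012.
- Y. Shoham, M. Tennenholtz. Non-cooperative computation: Boolean functions with correctness and exclusivity. *Theoret. Comput. Sci.*, 2005.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

## A Proofs on two colluders

Each lower bound draws a cartel and its strategy from a lottery that is independent of the data. We write $G$ for the average gain under this lottery, so that $\varepsilon_k\ge G$.

**Proof of Theorem 4.1.** Regard the data as $M$ slots, and choose a slot $J$ uniformly. With probability $A/(A+M-1)$, overwrite it with a fresh draw from $H$. Otherwise, overwrite it with the content of a uniformly chosen other slot $J'$. The cartel consists of the one or two owners of the slots involved. It follows the protocol on the modified data $y$ and keeps the resulting models.

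Swapping $J$ and $J'$ does not change the law of $(\mathcal D,y)$. Hence $G$ equals the average gain of the owner of $J$. By (1), $y$ has the honest law conditionally on $J$, so this player's expected payment is unchanged.

Given $y$ and the choices of the lottery, the posterior mean of $\mathcal D$ is $D_{[M]\setminus J}$, computed from $y$. Under honest play it is $D_{[M]}$. Since $f_{\mathcal D}$ is linear in $\mathcal D$, attacking slot $J$ changes $L_l$ by
$$\mathbb E\big[f_{D_{[M]\setminus J}}(\theta^l)-f_{D_{[M]}}(\theta^l)\big],$$
where the expectation is under honest play. For any set $B$ of $b<M$ slots, comparing coefficients in (1) gives
$$\frac1{M-b}\sum_{J\notin B}D_{[M]\setminus J}=(1-\gamma_b)D_{[M]}+\gamma_bD_B.$$
Averaged over $J\notin B$, the change in $L_l$ is therefore $\gamma_b(\mathbb Ef_{D_B}(\theta^l)-L_l)$.

Now $\mathbb Ef_{D_B}(\theta^l)\ge r_b$. Indeed, it is the risk of a learner who sees only the slots in $B$, simulates the others from their conditional law, and runs the protocol.

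In case (a), $L_l$ enters the reward exactly when $l$ does not own $J$. Take $B$ to be the slots of $l$ and average over $l$. In case (b), the common loss enters the reward with weight $1-\lambda$, and we take $B=\emptyset$. ∎

For mean estimation we use *substitution attacks*. The cartel replaces $x_S$ by $y_S$, a randomized function of $x_S$, and follows the protocol. We put $y_l=x_l$ for $l\notin S$. Each member finally subtracts
$$\Delta=\hat\mu(y)-\hat\mu(x)=\frac{\sum_{i\in S}(y_i-x_i)}{N+A}$$
from its prescribed estimate $\theta^i$. Define $e^l=\theta^l-\hat\mu(y)$ and
$$W_i(y)=\mathbb E\Big[\frac1{N-1}\sum_{l\ne i}\|e^l\|^2-\lambda\|e^i\|^2-p^i\ \Big|\ y\Big].$$
The function $W_i$ is determined by the protocol and does not depend on the attack.

**Lemma A.1.** *For a conjugate prior and a lottery over substitution attacks, with $I$ uniform in $S$,*
$$G=\mathbb EW_I(y)-\mathbb EW_I(x)+\frac1{N-1}\,\mathbb E\sum_{l\notin S}\big(\|\Delta\|^2+2\langle e^l,\Delta\rangle\big).\tag{5}$$
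*Under honest play, $\frac1N\sum_l\mathbb E\|e^l\|^2\le\mathcal E$.*

**Proof.** Every final estimate is conditionally independent of $\mu$ given $x$. Its error is therefore $r_N$ plus its mean squared distance from $\hat\mu(x)$. The estimate differs from $\hat\mu(x)$ by $e^l$ for a member and by $e^l+\Delta$ for an outsider. Substitute this into $R_S$, and subtract the honest case $y=x$, $\Delta=0$. The same decomposition gives the last claim. ∎

**Proof of Theorem 4.2.** Measure per-coordinate covariances in units of $v/d$. Each coordinate of $x$ then has covariance $\Sigma=\mathrm{Id}+\mathbf 1\mathbf 1^\top/A$. Write $\hat\mu=\hat\mu(y)$ and $u_i=y_i-\hat\mu$. We have $(\Sigma^{-1}y)_i=u_i$ and $\sum_iu_i=A\hat\mu$.

Fix a small $t>0$, choose $I=i$ uniformly, and use one of the following attacks.

- With probability $A/(A+N-1)$, let $S=\{i\}$ and $y_i=(1-t)x_i+\sqrt{2t-t^2}\,x'$. Here $x'$ is an independent draw from the marginal law of $x_i$.
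- For each $j\ne i$, with probability $1/(A+N-1)$, let $S=\{i,j\}$ and
$$y_i,\,y_j=\frac{x_i+x_j}2+\xi\pm\sqrt{1-t}\,\frac{x_i-x_j}2.$$
Here $\xi$ is independent centered Gaussian noise with variance $t/2$.

The pair attack is symmetric in $i$ and $j$, so $I$ is uniform in $S$.

*Payments cancel.* Under each attack, $y$ is centered Gaussian with covariance $\Sigma+t\Gamma$ for a fixed matrix $\Gamma$. The first attack lowers $\mathrm{Cov}(y_i,y_j)$ by $t/A$ for every $j\ne i$. The second raises it by $t$ for one $j$. No other entries change, so $\mathbb E[\Gamma\mid I]=0$.

The likelihood ratio with respect to the honest law is differentiable at $t=0$ in $L^2$, with a derivative that is linear in $\Gamma$. The moment assumption gives $W_i\in L^2$. Hence $\mathbb EW_I(y)-\mathbb EW_I(x)=o(t)$.

*The quadratic term.* For the pair, $\mathbb E\|\Delta\|^2=2tv/(N+A)^2$. For the single player, it is $1+1/A$ times as large. Therefore
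$$\frac{\mathbb E[(N-|S|)\|\Delta\|^2]}{N-1}=\frac{2tv}{(N+A)^2}\cdot\frac{(A+1)+(N-2)}{A+N-1}=\frac{2tv}{(N+A)^2}.$$

*The cross term.* By Gaussian conditioning, $(N+A)\,\mathbb E[\Delta\mid y]$ equals $t((1+2/A)u_i-\hat\mu)$ for the single player and $t(u_i+u_j)$ for the pair. Both formulas hold up to a linear function of $y$ with coefficients $O(t^2)$.

Summing over the attacks that do not involve $l$, with weights $A$ and $1$, gives
$$\sum_{i\ne l}\big((A+2)u_i-A\hat\mu\big)+2(N-2)\sum_{i\ne l}u_i=(A+N-1)(A\hat\mu-\bar s\,u_l),$$
where $\bar s=\frac{A+2N-2}{A+N-1}\le2$. The likelihood ratios tend to one in $L^2$ and $e^l\in L^4$, so (5) yields
$$\lim_{t\to0}\frac Gt=\frac{2v}{(N+A)^2}+\frac2{(N-1)(N+A)}\cdot\frac1N\sum_l\mathbb E\langle e^l,A\hat\mu-\bar su_l\rangle,$$
with expectations under honest play.

By symmetry, $\mathbb E\langle\hat\mu,u_l\rangle=\frac AN\mathbb E\|\hat\mu\|^2\ge0$. Thus $\mathbb E\|A\hat\mu-\bar su_l\|^2\le(A+4)v$. Resilience requires $G\le0$, and Cauchy–Schwarz then gives $\sqrt{\mathcal E(A+4)v}\ge v(N-1)/(N+A)$. ∎

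## B Proofs on the price of collusion

We use the standard representation of a Dirichlet process sample (Pitman, 2006, Chapters 2–3). Draw a partition $P$ of $[N]$ with the Ewens probability
$$\mathrm{Ew}_N(P)=\frac{\prod_{B\in P}A\,(|B|-1)!}{A(A+1)\cdots(A+N-1)},$$
and give each block an independent value from $H$. The restriction of this partition to any subset is again Ewens distributed. Formula (1) remains valid conditionally on the partition of the observed samples.

**Proof of Lemma 5.1.** Given $S$, the law of $(y,\Delta)$ does not depend on which member is copied. We may therefore take that member to be $I$.

Attach a partition $\Pi$ to $y$ as follows. If $s<k$, restrict the partition of $x$ to $[N]\setminus S$ and add the block $S$. If $s=k$, restrict it to $([N]\setminus S)\cup\{I\}$ and add the other members to the block of $I$. Given $(S,I,\Pi)$, the blocks carry independent values from $H$.

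Fix a partition $P$ and a player $i$ whose block $B$ has size $b$. We will use the identity
$$q_s\Big/\binom{N-1}{s-1}=\frac{(s-1)!}{\prod_{j=1}^{s-1}(A+N-j)}.$$

If $b<k$, the event $\{I=i,\Pi=P\}$ forces $S=B$. Its probability is
$$\frac1N\cdot\frac{(b-1)!}{\prod_{j=1}^{b-1}(A+N-j)}\cdot\frac A{A+N-b}\cdot\mathrm{Ew}_{N-b}(P\setminus\{B\})=\frac{\mathrm{Ew}_N(P)}N.$$

If $b\ge k$, then $S$ must be one of the $\binom{b-1}{k-1}$ subsets of $B$ of size $k$ that contain $i$. Let $P'$ be $P$ with $S\setminus\{i\}$ removed. Each such subset contributes
$$\frac1N\cdot\frac{(k-1)!}{\prod_{j=1}^{k-1}(A+N-j)}\cdot\mathrm{Ew}_{N-k+1}(P')=\frac{\mathrm{Ew}_N(P)}{N\binom{b-1}{k-1}}.$$

In both cases $\Pr(I=i,\Pi=P)=\mathrm{Ew}_N(P)/N$, which proves the lemma. ∎

Let $n_i$ denote the size of the block of $i$ in $\Pi$. The computation also shows that, given $(I,\Pi,y)$, the cartel is a uniformly random subset of $I$'s block that contains $I$ and has size $\min(n_I,k)$.

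**Proof of Theorem 5.2.** Use the lottery (3) with substitution attacks. By Lemma 5.1, the first two terms of (5) cancel, and $\frac1N\sum_l\mathbb E\|e^l\|^2\le\mathcal E$ also holds under the lottery.

*The quadratic term.* By (3),
$$1-q_k\le\frac{kA}{N-k}\le2A\alpha.\tag{6}$$
If $|S|=k$, then $(N+A)\Delta=\sum_{j\in S\setminus\{I\}}(x_I-x_j)$, which has second moment $k(k-1)v$. The term $\|\Delta\|^2$ in (5) therefore contributes at least
$$q_k\,\frac{N-k}{N-1}\,\frac{k(k-1)v}{(N+A)^2}\ge\frac{k(k-1)v}{N^2}\big(1-3(1+A)\alpha\big).\tag{7}$$
Here we used $N^2/(N+A)^2\ge1-2A/N\ge1-A\alpha$.

*The cross term.* Write $\hat\mu=\hat\mu(y)$. The attack discards $\nu=\min(n_I,k-1)$ real samples. Given $(S,I,\Pi,y)$, each of them has mean $(\sum_iy_i-\nu y_I)/(N+A-\nu)$ by (1). Hence
$$\mathbb E[\Delta\mid S,I,\Pi,y]=\rho(n_I)(y_I-\hat\mu),\qquad\rho(b)=\frac{\min(b,k-1)}{N+A-\min(b,k-1)}.$$
The function $\rho$ is at most $\rho_*:=\rho(k)\le\frac43\cdot\frac{k-1}N$.

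Let $z_B$ be the value of block $B$, and put $\omega_B=|B|(\rho_*-\rho(|B|))/N\ge0$. We average over $I$ and $S$, using $\sum_i(y_i-\hat\mu)=A\hat\mu$ and $\Pr(l\in S\mid\Pi,y)=\min(n_l,k)/N$. This gives
$$\beta_l:=\mathbb E[\mathbb 1_{l\notin S}\,\Delta\mid\Pi,y]=\frac{A\rho_*}N\hat\mu-\sum_B\omega_B(z_B-\hat\mu)-\frac{\min(n_l,k)}N\rho(n_l)(y_l-\hat\mu).$$
The first term has $L^2$ norm at most $\rho_*\sqrt{Av}/N\le\frac14(1+A)\alpha\rho_*\sqrt v$. The third has $L^2$ norm at most $\alpha\rho_*\sqrt v$.

For the second term, let $\omega=\sum_B\omega_B$. The sum equals $\sum_B\big(\omega_B-\frac{\omega|B|}{N+A}\big)z_B$. Given $\Pi$, the $z_B$ are independent and centered, so its conditional second moment is at most $2\omega^2v(1+A)/A$.

Moreover, $\omega\le\rho_*\phi$, where $\phi$ is the fraction of players in blocks of size less than $k$. For an independent uniform player $J$, we have $\mathbb E\phi^2=\Pr(n_I<k,\,n_J<k)$. Condition on a cartel $S$ with $|S|<k$. Then $J\in S$ with probability at most $\alpha$. Otherwise $J$ is uniform in an Ewens partition of at least $N-k$ players, and the argument for (6) shows that $n_J<k$ with probability at most $kA/(N-2k)\le2A\alpha$. Thus
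$$\mathbb E\phi^2\le2A\alpha(\alpha+2A\alpha)\le4A(1+A)\alpha^2.$$
The second term therefore has $L^2$ norm at most $\sqrt8(1+A)\alpha\rho_*\sqrt v$.

Altogether, $\|\beta_l\|_{L^2}\le4.1(1+A)\alpha\rho_*\sqrt v$. Given $y$, the protocol's outputs are independent of $(S,\Pi,\Delta)$. By Cauchy–Schwarz and $N\ge8$, the cross term of (5) has absolute value
$$\frac2{N-1}\Big|\sum_l\mathbb E\langle e^l,\beta_l\rangle\Big|\le\frac{16}7\sqrt{\mathcal E}\,\max_l\|\beta_l\|_{L^2}\le13(1+A)\frac{k(k-1)}{N^2}\sqrt{\mathcal Ev}.$$
Together with (7), this proves the claimed bound for $G$, and hence for $\varepsilon_k$. ∎

**Proof of Proposition 5.3.** Let $\pi$ be continuous and positive on $[u_0,u_1]$. Write it as a mixture that gives some weight $c>0$ to the uniform distribution on this interval. In that component, $\mu$ is the mean of $\mathcal D'\sim\mathrm{DP}(2,H)$, with $H$ uniform on $\{u_0,u_1\}$. We can then generate $x_i\sim\mathrm{Bernoulli}(z_i)$ from latent samples $z_i\sim\mathcal D'$.

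Draw $S$ from (3) with $A=2$, and first consider an idealized attack. Outside the uniform component, the cartel is honest. Inside it, the cartel draws $z$ from $\mathcal D'$ if $|S|=k$, and from $H$ otherwise. Its inputs are independent $\mathrm{Bernoulli}(z)$ variables, and its members subtract $\bar y-\bar x$ from their estimates.

By Lemma 5.1 applied to the latent samples, $y$ has the honest law, and $I$ is uniform and independent of $y$. Payments therefore cancel. Since $\mathcal E\to0$, the prescribed estimates are within $o(1)$ of $\bar y$ in mean square, both for $I$ and on average over all players. Also $\bar x-\mu\to0$ in $L^2$. So the members' errors vanish, and
$$G=\mathbb E\Big[\frac{N-|S|}{N-1}(\bar y-\bar x)^2\Big]+o(1)\ge c\,q_k(1-\alpha_0)\alpha_0^2\,\frac{(u_1-u_0)^2}6-o(1).$$
Here $(u_1-u_0)^2/6=\mathbb E(z-\mu)^2$ for $z\sim\mathcal D'$, and $q_k\to(1-\alpha_0)^2$.

The idealized attack uses $\mu$ only to randomize among three options: staying honest, $z=u_0$ and $z=u_1$. Their probabilities are continuous in $\mu$, except at $u_0$ and $u_1$. A real cartel uses its own sample mean in place of $\mu$. By (3), $|S|\to\infty$ in probability, so the two attacks can be coupled to agree with probability $1-o(1)$. As rewards are bounded, their gains differ by $o(1)$. ∎

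From now on, put $s=|S|$ and $a=s/N$. Let $L_S,L_O$ be the average errors, and $P_S,P_O$ the average expected payments, of the members and the outsiders. Then
$$R_S=\chi L_O-\lambda_sL_S-P_S,\qquad\chi=\frac{N-s}{N-1},\qquad\lambda_s=\lambda-\frac{s-1}{N-1}.\tag{8}$$

**Proof of Theorem 5.4.** The average payment is nonnegative, so $V\ge\lambda\mathcal E\ge\lambda r_N\ge\lambda v/(N+1)$. If $\mathcal E\ge v/104^2$, then $V\ge\alpha^3v/8$ because $\alpha\le1/12$, and we are done. Otherwise the bracket in Theorem 5.2 is at least $1/4$, and the lottery (3) has $G\ge\alpha^2v/8$.

Without subsidies, $-P_S\le\frac{N-s}sP_O$. Since $\lambda\ge1$ and $s\le N/2$, equation (8) gives
$$R_S\le L_O+\frac{N-s}sP_O\le\frac{N-s}s(\lambda L_O+P_O).$$
Apply this to the strategies in Definition 2 and let $\delta\to0$. It follows that *every* strategy of $S$ has $R_S\le(N/s-1)V$.

The average honest reward is at least $-V$. Averaging over the lottery,
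$$G\le V\,\mathbb E\frac N{|S|}\le V\Big(\frac Nk+\sum_{s<k}\frac{NA}{(N-s)s}\Big)\le V\Big(\frac1\alpha+2A(1+\ln k)\Big).$$
Combining the two bounds on $G$ proves the theorem. ∎

## C Proofs on mechanisms and gradient descent

Let $m_S,m_O$ be the means, and $Q_S,Q_O$ the empirical variances, of the members' and the outsiders' messages. The empirical variance of all messages is
$$Q=aQ_S+(1-a)Q_O+a(1-a)\|m_S-m_O\|^2.$$
The penalty (4) equals $\frac{CN}{N-1}(\|m^i-\bar m\|^2-Q)$. The average of $\|m^i-\bar m\|^2$ over $S$ is $Q_S+(1-a)^2\|m_S-m_O\|^2$. Therefore
$$\frac1s\sum_{i\in S}p^i=C\chi\big[Q_S-Q_O+(1-2a)\|m_S-m_O\|^2\big].\tag{9}$$
Since payments sum to zero, it follows for $a\le1/2$ that
$$\frac1{N-s}\sum_{l\notin S}p^l\le\frac{Cs}{N-1}\,Q_O.\tag{10}$$

**Proof of Theorem 5.5.** Put $b=\mathbb E\|m_S-\mu\|^2$. Given $\mathcal D$, the cartel's messages are independent of the outsiders' data. Hence
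$$L_O=a^2b+(1-a)\frac vN,\qquad\mathbb E\|m_S-m_O\|^2=b+\frac v{N-s}.$$
By (8) and (9), up to a constant that does not depend on the strategy,
$$R_S=-\chi\big[(C(1-2a)-a^2)\,b+C\,\mathbb EQ_S\big]-\lambda_sL_S.$$
The assumption on $C$ gives $0<C(1-2a)-a^2\le C$. Honest play has $b=v/s$, $\mathbb EQ_S=(1-1/s)v$ and $L_S=v/N$. Every strategy has $b\ge0$, $Q_S\ge0$ and $L_S\ge r_N$. This proves the bound on $\varepsilon_k$.

The outsiders' messages are published, so the cartel can attain $L_S=r_N$ whatever it sends. A best response therefore minimizes both $b$ and $\mathbb EQ_S$, which means that all members send $\mathbb E[\mu\mid x_S]$. Then $b\le v/s$, and so $L_O\le v/N$. The payment bound follows from (10) and $\mathbb EQ_O\le v$. ∎

**Proof of Theorem 6.1.** Let $F_S,F_O$ be the average functions of the members and the outsiders. Define
$$d_t=\|\theta_t-\theta^*\|,\qquad\zeta=\nabla F_O(\theta^*),\qquad u_t=\bar m_t-\nabla F_O(\theta_t)=a(m_{S,t}-m_{O,t}),$$
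$$\Phi=\mathbb E\Big[d_{T+1}^2+\sum_tw_td_t^2\Big],\qquad U=\mathbb E\sum_tw_t\|u_t\|^2.$$
Note that $\sum_tw_t\le1$ and $\mathbb E\|\zeta\|^2=v/(N-s)\le2v/N$.

*The trajectory.* The map $\theta\mapsto\theta-\nabla F_O(\theta)/\kappa$ is $(1-2\eta)$-Lipschitz, so $d_{t+1}\le(1-2\eta)d_t+2\eta\|\zeta+u_t\|$. By convexity of the square,
$$d_{t+1}^2+\eta d_t^2\le(1-\eta)d_t^2+2\eta\|\zeta+u_t\|^2.$$
Multiplying by $(1-\eta)^{T-t}$ and summing over $t$ gives
$$\Phi\le\frac vN+2\sum_tw_t\,\mathbb E\|\zeta+u_t\|^2\le\frac{9v}N+4U.\tag{11}$$

*Pooling.* We mark quantities under pooling with the index $0$. Pooling produces the honest trajectory, so the first inequality in (11), with $S=\emptyset$, gives $\Phi_0\le3v/N$. Under pooling, $u_t=a(\nabla F_S-\nabla F_O)(\theta_t)$, and $\nabla F_S-\nabla F_O$ is $2\kappa$-Lipschitz. Since $a\kappa\le1/8$,
$$U_0\le2a^2\Big(\frac vs+\frac v{N-s}\Big)+8a^2\kappa^2\Phi_0\le\frac vN.$$

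*Steering.* Let $Q_O(\theta)$ be the empirical variance of the outsiders' gradients at $\theta$. Its square root is $\kappa$-Lipschitz. Put $Y=\sum_tw_t\,\mathbb EQ_O(\theta^*)\le v$, which does not depend on the cartel's strategy. By Cauchy–Schwarz,
$$\Big|\sum_tw_t\,\mathbb EQ_O(\theta_t)-Y\Big|\le\psi(\Phi):=2\kappa\sqrt{v\Phi}+\kappa^2\Phi.$$
Using $\alpha\kappa\le1/8$ and the AM–GM inequality,
$$8\alpha^2\psi(\Phi)\le\tfrac38\Phi+256\kappa^2\alpha^4v.\tag{12}$$

*Comparing rewards.* By (8) and (9), together with $1-2a\ge1/2$ and $\chi\ge1/2$,
$$\frac{R_S}\chi\le\Phi-\frac{CU}{2a^2}+C\psi(\Phi)+CY,\qquad\frac{R_{S,0}}\chi\ge-\frac{CU_0}{a^2}-C\psi(\Phi_0)+CY-2\lambda\Phi_0.$$
Subtract, multiply by $8a^2/C\le1/4$, and apply (11) and (12):
$$\begin{aligned}\frac{8a^2}{C\chi}(R_S-R_{S,0})&\le\frac\Phi4-4U+8\alpha^2\big(\psi(\Phi)+\psi(\Phi_0)\big)+8U_0+\frac{\lambda\Phi_0}2\\&\le-\frac38\Phi+\frac{20\lambda v}N+512\kappa^2\alpha^4v.\end{aligned}$$
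Hence $R_S$ is bounded above. If $R_S\ge R_{S,0}$, then
$$L_O\le\Phi\le54\lambda v/N+1366\kappa^2\alpha^4v.$$

Finally, (10) gives
$$P_O\le2\alpha C\,(Y+\psi(\Phi))\le128\alpha^3(v+\kappa^2\Phi)\le128\alpha^3v+\Phi.$$
Since $\kappa^2\alpha^4\le\kappa\alpha^3/8$, the bound on the cost $\lambda L_O+P_O$ follows. ∎
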